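# Sharp growth thresholds for the inexact power augmented Lagrangian method on unbounded domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodard, Oikonomidis, Laude and Patrinos analyze an inexact power augmented Lagrangian method without assuming bounded iterates. They rely instead on a level-coercive objective, a monotone inner solver, and regularity on compact sets. We show that these hypotheses do not suffice, and we determine what does.

Let $G(t)$ bound the objective gradient and let $R(t)$ be the regularity constant, both on the sublevel set of height $t$. For constraint Jacobians of size $O(G)$, the method stays bounded on all problems with these bounds if and only if $\int^\infty R/G\,dt=\infty$.

The same integral, taken from the initial objective level, limits every algorithm on Lipschitz-smooth problems whose smoothness constants are compatible with $G$ and $R$. If the initial constraint violation is below it, $O(\varepsilon^{-2})$ queries find an $\varepsilon$-stationary point in any dimension. If the violation is above it, every randomized algorithm needs exponentially many queries in the dimension, even on feasible problems with one constraint.

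We also give a polynomial example with one linear constraint that traps every local descent solver. Finally, we identify the critical power for undamped dual steps under global Hölder smoothness and uniformly full-rank Jacobians.

## 1 Introduction

The subject of this paper is the equality-constrained problem

$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad A(x)=0,\tag{P}$$

where $f$ and $A:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $g$ is proper, lsc and convex.

Complexity bounds for augmented Lagrangian methods (ALMs) usually require a compact set that contains the iterates. A main claim of Bodard et al. (2025) is that coercivity of $\varphi$ makes this requirement unnecessary. We determine how far the requirement can be relaxed, for their method and for arbitrary algorithms.

### 1.1 Background and motivation

**The power augmented Lagrangian.** For $\nu\in(0,1]$, let

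$$L_\beta(x,y)=\varphi(x)+\langle y,A(x)\rangle+\beta\phi(A(x)),\qquad \phi=\tfrac1{1+\nu}\|\cdot\|^{1+\nu}.$$

Power ALM finds an approximately stationary point of $L_k:=L_{\beta_k}(\cdot,y^k)$, takes a damped dual step, and multiplies the penalty by $\omega>1$. Its analysis assumes that every compact $\mathcal S\subseteq\operatorname{dom}g$ admits a constant $R>0$ with

$$\operatorname{dist}\big(-J_A^\top(x)A(x),N_{\operatorname{dom}g}(x)\big)\ge R\|A(x)\|,\qquad x\in\mathcal S.\tag{R}$$

**Coercivity does not bound the iterates.** Lemma 2 of Bodard et al. (2025) asserts that the sets $\{L_k\le L_k(x^k)\}$ are nested when the inner solver is monotone. Its proof infers the inclusion from $L_{k+1}\ge L_k$. This inference is invalid, because the level that defines the set rises as well.

The resulting total complexity bound, their Theorem 2, also fails. For instance, $f(x)=x^2$, $g=0$ and $A(x)=1+e^{-x}$ satisfy all of its assumptions, yet $A>1$ everywhere. We will see that assuming feasibility does not help. Their results that explicitly assume a compact set are not affected by this issue.

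**The price of feasibility.** Suppose that on $\{\varphi\le t\}$ the objective has slope at most $G(t)$ and (R) holds with constant $R(t)$. Removing one unit of constraint violation can then cost $\Lambda(t)=G(t)/R(t)$ units of objective. This suggests the equation $\dot t=\Lambda(t)$, in which time measures the violation removed. By Osgood's criterion, its solutions blow up exactly when $\int^\infty dt/\Lambda<\infty$. Our results turn this heuristic into exact thresholds.

### 1.2 Related work

Sahin et al. (2019) and Li et al. (2021) analyze inexact ALMs under versions of (R), with bounded iterates or a compact domain. Grapiglia and Yuan (2021) use a nearly feasible starting point instead. Kanzow and Krüger (2026) study the safeguarded ALM under a local condition of the same type as (R). The convex power ALM, which uses undamped dual steps, is analyzed by Oikonomidis et al. (2023).

The closest positive result is due to Zuo et al. (2026). Their smoothed prox-linear method needs $O(\varepsilon^{-2})$ queries on unbounded domains. They assume a lower-bounded, globally Lipschitz-smooth objective, and a uniform regularity constant on a sublevel set of the violation that contains the starting point. This corresponds to $\Lambda(t)=O(\sqrt t)$. We let the regularity constant decay and find the exact limit of tractability. Our upper bound in Section 3 uses the exact-penalty step analyzed by Cartis et al. (2011), with a level-dependent penalty.

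Integral conditions for global solvability of equations go back to Hadamard (1906); see also Plastock (1974) and Ioffe (1987). Those results concern existence of solutions, whereas ours concern iterates and query complexity. Our lower bounds use the theorem of Carmon et al. (2020) and the classical device of hiding a small region in high dimension (Nemirovski and Yudin, 1983).

Earlier failure examples include Wächter and Biegler (2000) for interior point methods and Kanzow and Steck (2017) for the unsafeguarded ALM. The example in Section 2.2 also defeats the safeguarded method.

### 1.3 Contributions

- **An exact boundedness criterion.** For Jacobians of size $O(G)$, the condition $\int^\infty R/G=\infty$ is necessary and sufficient for all monotone runs of power ALM to be bounded on all problems with these bounds. The criterion does not depend on $\nu$ or $\omega$ (Theorem 1).
- **A threshold for all algorithms.** For $g=0$ and compatible Lipschitz constants, $I=\int_{t_0}^\infty R/G$ is the critical initial violation, where $t_0$ bounds the initial objective. Below $I$, the complexity is dimension-free and of order $\varepsilon^{-2}$ (Theorem 4). Above $I$, it is at least exponential in $n$ (Theorem 5).
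- **A two-variable counterexample.** On a coercive sextic with one linear constraint, every local descent solver fails from an open set of starting points. This holds for all dual steps between zero and the classical one (Theorem 2).
- **A critical power.** Take undamped dual steps, uniformly full-rank Jacobians, and a globally $\nu_f$-Hölder gradient. Monotone runs are bounded for all such problems and all $\omega>1$ if and only if $\nu\ge\nu_f$ (Theorem 3).

### 1.4 Notation, definitions, and technical assumptions

Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, and $N_{\mathcal X}$ is the normal cone. We also apply $\phi$ to scalars. A point $x$ is *$(\varepsilon_\varphi,\varepsilon_A)$-stationary* if $\|A(x)\|\le\varepsilon_A$ and

$$\operatorname{dist}(-\nabla f(x)-J_A^\top(x)y,\partial g(x))\le\varepsilon_\varphi\quad\text{for some }y.$$

The following assumption collects Assumptions 1–4 of Bodard et al. (2025).

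**Assumption 1.** The set $\operatorname{dom}g$ has nonempty interior. On each of its compact subsets, $\nabla f$ and $J_A$ are Hölder continuous, $g$ is Lipschitz continuous, and (R) holds. The function $\varphi$ is level-coercive: it is bounded below on bounded sets and $\liminf_{\|x\|\to\infty}\varphi(x)/\|x\|>0$.

After adding a constant, we always take $\varphi\ge0$.

**Definition 1 (Profile).** A *profile* is a pair of continuous functions $G,R:[0,\infty)\to(0,\infty)$, with $G$ nondecreasing and $R$ nonincreasing. We write $\Lambda=G/R$. Problem (P) *has this profile* if, at every $x\in\operatorname{dom}g$, inequality (R) holds with constant $R(\varphi(x))$ and

$$\nabla f(x)+\partial g(x)\subseteq G(\varphi(x))\,\mathbb B+N_{\operatorname{dom}g}(x).$$

For $g=0$, these conditions read $\|J_A^\top A\|\ge R(f)\|A\|$ and $\|\nabla f\|\le G(f)$. Since sublevel sets are compact, every problem that satisfies Assumption 1 and has closed $\operatorname{dom}g$ has some profile. The profile records how the local constants deteriorate as the objective grows.

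## 2 Boundedness of the inexact power augmented Lagrangian method

**Algorithm 1 (Power ALM).** Choose $x^1\in\operatorname{dom}g$, $y^1\in\mathbb R^m$, $\lambda,\beta_1>0$, $\omega>1$ and $\nu\in(0,1]$. For $k=1,2,\dots$:

1. Find $x^{k+1}$ with $\operatorname{dist}(0,\partial L_k(x^{k+1}))\le\lambda/\beta_k$.
2. Choose $\sigma_{k+1}\ge0$ and set $y^{k+1}=y^k+\sigma_{k+1}\nabla\phi(A(x^{k+1}))$.
3. Set $\beta_{k+1}=\omega\beta_k$.

A run is *monotone* if $L_k(x^{k+1})\le L_k(x^k)$ for all $k$. It is *damped* if $\sum_k\|y^{k+1}-y^k\|<\infty$. The step size rule of Bodard et al. (2025) produces damped runs with $\sigma_{k+1}\le\sigma_1$.

### 2.1 An exact growth condition

The sublevel sets of the $L_k$ need not be nested. However, after a concave change of the objective scale, a single merit function controls all of them.

**Lemma 1.** Let $\Lambda$ be positive, continuous and nondecreasing on $[0,\infty)$, and let $\Phi'=1/\Lambda$. Suppose $t_k,a_k\ge0$ satisfy

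$$t_{k+1}+\beta_k\phi(a_{k+1})\le t_k+\beta_k\phi(a_k),\qquad \beta_ka_{k+1}^\nu\le\Lambda(t_{k+1}).\tag{1}$$

Put $S_k=\{(t,s)\in\mathbb R_+^2: t+\beta_k\phi(s)\le t_k+\beta_k\phi(a_k)\}$. Then

$$M_k:=\max_{(t,s)\in S_k}\big(\Phi(t)+\omega s\big)$$

is nonincreasing. In particular, $\Phi(t_k)+\omega a_k\le M_1$ for all $k$.

**Theorem 1 (Boundedness criterion).** Let $(G,R)$ be a profile.

(i) Suppose $\int_0^\infty R/G=\infty$. Let (P) satisfy Assumption 1, have this profile, and satisfy $\|J_A\|\le C\,G(\varphi)$ on $\operatorname{dom}g$ for some $C$. Then, for every damped monotone run, the sets $\{L_k\le L_k(x^k)\}$ lie in one compact subset of $\operatorname{dom}g$. Moreover, $x^{k+1}$ is $(\lambda/\beta_k,O(\beta_k^{-1/\nu}))$-stationary.

(ii) Suppose $\int_0^\infty R/G<\infty$. Then there is a feasible problem with this profile that satisfies Assumption 1, with $n=2$, $m=1$, $g=0$, smooth data, and $\nabla A$ bounded and nowhere zero, with the following property. For all parameters and all dual steps, some monotone run from $x^1=0$ has

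$$\nabla L_k(x^{k+1})=0,\qquad A(x^k)>1\quad\text{for all }k,\qquad\|x^k\|\to\infty.$$

The proofs for this section are in Appendix A.1. Part (i) supplies the compact set that the analysis of Bodard et al. (2025) needs. It allows $\Lambda(t)\asymp t\log t$, while part (ii) rules out $\Lambda(t)\asymp t\log^2t$.

### 2.2 Divergence under a linear constraint

Theorem 1(ii) uses a particular inner solver. The next example defeats all *local descent solvers*, meaning those that return a point in the connected component of $\{L_k\le L_k(x^k)\}$ that contains $x^k$. Consider

$$\min_{(u,v)\in\mathbb R^2}\ u^2+v^2+Ku^2(uv-1)^2\quad\text{s.t.}\quad v+1=0.\tag{2}$$

This problem satisfies Assumption 1 with $R=1$ everywhere, and its solution is $(0,-1)$.

**Theorem 2 (Escape to infinity).** Let $\nu\in(0,1]$, $\omega\ge1$, $K\ge4000\,\omega$, $\beta_1\ge8$ and $y^1=0$. Run Algorithm 1 on (2) with a local descent solver, allowing any choices that satisfy

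$$\|\nabla L_k(x^{k+1})\|\le1,\qquad 0\le\sigma_{k+1}\le\beta_k,\qquad\beta_k\le\beta_{k+1}\le\omega\beta_k.$$

For every $x^1$ in a neighborhood of $(\beta_1^{1/3},\beta_1^{-1/3})$ and every $k$,

$$A(x^k)>1\qquad\text{and}\qquad\|x^{k+1}\|\ge\tfrac12(y^k+\beta_k)^{1/3}.$$

The theorem covers the penalty method, the safeguarded ALM, and the classical method of multipliers with constant or increasing penalty. It covers the rule of Bodard et al. (2025) whenever $\beta_1\ge\max\{8,\lambda,\sigma_1\}$.

### 2.3 Undamped dual steps

The power plays no role in Theorem 1. It becomes decisive for the step $\sigma_{k+1}=\beta_k$ used in the convex setting.

**Theorem 3 (Critical power).** Let $\sigma_{k+1}=\beta_k$. Consider problems in which $g=0$, $f\ge0$ is level-coercive, $\nabla f$ is $\nu_f$-Hölder on $\mathbb R^n$ with $\nu_f\in(0,1]$, and $\|J_A^\top(x)y\|\ge R_0\|y\|$ for some $R_0>0$ and all $x,y$.

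(i) If $\nu\ge\nu_f$, every monotone run has bounded iterates and multipliers.

(ii) If $\nu<\nu_f$ and $1<\omega\le2^{\nu_f-\nu}$, then for each $\beta_1$ there is such a problem, with $n=1$ and $A(x)=x$, that admits a monotone run with $|A(x^k)|\to\infty$. In this run, each $x^{k+1}$ is a strict local minimizer of $L_k$.

For Lipschitz-smooth objectives, the classical power $\nu=1$ is therefore the only one that is safe without damping for every $\omega$.

## 3 The threshold for arbitrary algorithms

We now ask whether another method could overcome the integral condition. Fix positive numbers $t_0,a,L_f,L_A$ and a profile that satisfies the following compatibility conditions.

**Assumption 2.** The functions $G,R$ are constant on $[0,t_0]$ and continuously differentiable on $[t_0,\infty)$, with

$$G(t_0)^2\le2L_ft_0,\qquad GG'\le L_f,\qquad G|R'|\le L_A.$$

These inequalities let smooth functions follow the profile. They allow $G(t)=\sqrt{2L_ft}$ for $t\ge t_0$, a bound that every nonnegative $L_f$-smooth function satisfies.

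Let $\mathcal P$ be the class of problems, in all dimensions, with this profile and the following properties:

- $g=0$, and $f\ge0$ is level-coercive;
- $\nabla f$ is $L_f$-Lipschitz and $J_A$ is $L_A$-Lipschitz;
- $f(0)\le t_0$ and $\|A(0)\|\le a$.

All these problems satisfy Assumption 1. A query returns $(f,\nabla f,A,J_A)$ at one point. Let $N(\varepsilon)$ be the least $N$ for which some randomized algorithm, on every problem in $\mathcal P$, queries an $(\varepsilon,\varepsilon)$-stationary point within $N$ steps with probability at least $1/2$. Define

$$\Phi(t)=\int_{t_0}^t\frac{ds}{\Lambda(s)},\qquad I=\Phi(\infty)\in(0,\infty].$$

The proofs for this section are in Appendix A.2.

### 3.1 Complexity below the threshold

**Theorem 4 (Dimension-free complexity).** Let Assumption 2 hold, let $a<I$, and put $T=\Phi^{-1}(a)$. There is a universal $c>0$ such that, for every $T'\in(t_0,T)$,

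$$cL_A\Lambda(T')^2\int_{T'}^T\frac{dt}{\Lambda(t)}\le\liminf_{\varepsilon\to0}\varepsilon^2N(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^2N(\varepsilon)\le2T\big(L_f+L_A\Lambda(T)\big).$$

The upper bound holds for deterministic algorithms.

Suppose that $T>2t_0$, $\Lambda(T)\le C\Lambda(T/2)$ and $L_f\le L_A\Lambda(T)$. Taking $T'=T/2$ shows that the two bounds match. As $\varepsilon\to0$,

$$N(\varepsilon)=\Theta\big(L_A\,T\,\Lambda(T)\,\varepsilon^{-2}\big),$$

with constants that depend only on $C$.

### 3.2 Complexity above the threshold

**Theorem 5 (Exponential lower bound).** Let Assumption 2 hold, let $a>I$, and let $n\ge2$. There is a family of $n$-dimensional problems in $\mathcal P$ with a common objective and the following properties.

(i) Each problem has one constraint, whose gradient is bounded and nowhere zero. It has a feasible point of norm at most $C\sqrt{a/L_A}$, where $C$ is universal.

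(ii) For every randomized algorithm and every $N$, there is a member of the family on which the first $N$ queries contain a point with $|A(x)|\le(a-I)/2$ with probability at most $Ne^{-(n-1)/8}$.

(iii) On every member, Algorithm 1 started at $x^1=0$ never reaches such a point if its inner solver forms its iterates as linear combinations of earlier iterates and gradients.

Part (iii) includes the UPFAG solver used in Theorem 2 of Bodard et al. (2025). That theorem therefore fails on feasible, globally Lipschitz-smooth problems. By part (ii), no other algorithm has a dimension-free guarantee on $\mathcal P$.

For an illustration, let $\gamma\ge0$, $t_0=1/2$, $L_f=1$ and $L_A=\max\{1,\gamma\}$. Take $G(t)=\sqrt{2t}$ and $R(t)=(2t)^{-\gamma/2}$ for $t\ge t_0$. When $f=\|x\|^2/2$, this means that the regularity constant decays like $\|x\|^{-\gamma}$. With $r=\sqrt{2T}$ we have $\int_1^rs^{-\gamma}ds=a$ and $T\Lambda(T)=r^{3+\gamma}/2$, which gives Table 1.

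*Table 1: Complexity for power-law profiles. Constants depend only on $\gamma$.*

| Decay | Threshold $I$ | Coefficient of $\varepsilon^{-2}$ as $a\uparrow I$ | Queries for $a>I$ |
|---|---|---|---|
| $\gamma<1$ | $\infty$ | $\Theta(a^{(3+\gamma)/(1-\gamma)})$ | not applicable |
| $\gamma=1$ | $\infty$ | $\Theta(e^{4a})$ | not applicable |
| $\gamma>1$ | $1/(\gamma-1)$ | $\Theta((I-a)^{-(3+\gamma)/(\gamma-1)})$ | $e^{\Omega(n)}$ |

## 4 Conclusion

For Jacobians of size $O(G)$, coercivity can replace compactness in the analysis of power ALM precisely for those profiles where $\int R/G$ diverges. On the smooth class of Section 3, the value of this integral separates dimension-free from exponential complexity for all algorithms.

Some cases remain open. The lower bound in Theorem 4 does not capture the term $L_fT$, and we do not treat $a=I$. The run in Theorem 3(ii) jumps between basins, so that result does not settle the behavior of local descent solvers. It also leaves $\omega>2^{\nu_f-\nu}$ open.

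## A Proofs

### A.1 Proofs of Section 2

#### Proof of Lemma 1

Each $S_k$ is compact, and $(t_{k+1},a_{k+1})\in S_k$ by (1). Let $(t,s)\in S_{k+1}$, so that

$$t-t_{k+1}\le\omega\beta_k\big(\phi(a_{k+1})-\phi(s)\big).$$

If $s\ge a_{k+1}$, the bracket is nonpositive and we may drop the factor $\omega$. Then (1) gives $(t,s)\in S_k$.

If $s<a_{k+1}$, convexity of $\phi$ and (1) give

$$t-t_{k+1}\le\omega\beta_ka_{k+1}^\nu(a_{k+1}-s)\le\omega\Lambda(t_{k+1})(a_{k+1}-s).$$

Since $\Phi$ is concave, $\Phi(t)-\Phi(t_{k+1})\le(t-t_{k+1})/\Lambda(t_{k+1})$. Hence

$$\Phi(t)+\omega s\le\Phi(t_{k+1})+\omega a_{k+1}\le M_k.$$

In both cases $\Phi(t)+\omega s\le M_k$, so $M_{k+1}\le M_k$. ∎

#### Proof of Theorem 1(i)

Write $a_k=\|A(x^k)\|$, $\delta_k=\|y^{k+1}-y^k\|$ and $Y=\|y^1\|+\sum_k\delta_k$.

*The violation is bounded.* Let $e_k=1+\varphi(x^k)/\beta_k+\phi(a_k)$. Young's inequality gives $a_k\le e_k$. Monotonicity and $\varphi\ge0$ imply

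$$e_{k+1}\le e_k+\frac Y{\beta_k}(a_k+a_{k+1})\le e_k+\frac Y{\beta_k}(e_k+e_{k+1}).$$

Since $\sum_k1/\beta_k<\infty$, the sequence $e_k$ is bounded. Thus $\bar a:=\sup_ka_k<\infty$.

*Reduction to Lemma 1.* Define

$$t_k=\varphi(x^k)+\langle y^k,A(x^k)\rangle+\bar a\Big(Y+\sum_{j\ge k}\delta_j\Big)\ \ge\ \varphi(x^k).$$

The first inequality in (1) follows from monotonicity and $\langle y^{k+1}-y^k,A(x^{k+1})\rangle\le\bar a\delta_k$.

For the second, evaluate all quantities at $x^{k+1}$. Step 1 of the algorithm and Definition 1 give

$$R(\varphi)\beta_ka_{k+1}^\nu\le\operatorname{dist}\big(-\beta_kJ_A^\top\nabla\phi(A),N_{\operatorname{dom}g}\big)\le(1+CY)G(\varphi)+\lambda/\beta_1.$$

Therefore $\beta_ka_{k+1}^\nu\le C'\Lambda(t_{k+1})$, where $C'=1+CY+\lambda/(\beta_1G(0))$.

Apply Lemma 1 with $C'\Lambda$ in place of $\Lambda$. The corresponding $\Phi$ is unbounded, so $t_k$ is bounded. It follows that $\beta_ka_{k+1}^\nu$ is bounded too. This gives the stationarity claim, with multiplier $y^k+\beta_k\nabla\phi(A(x^{k+1}))$.

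Finally, $L_k(x^k)\le t_k+\beta_k\phi(a_k)$ is bounded above, while

$$L_k\ge\varphi+\min_{s\ge0}\big(\beta_1\phi(s)-Ys\big).$$

So all the sets $\{L_k\le L_k(x^k)\}$ lie in one sublevel set of $\varphi$, which is compact. ∎

#### Proof of Theorem 1(ii)

Convolve $G$ and $R$ with a smooth probability density supported in $[1,2]$. This gives smooth functions $\bar G,\bar R$ on $[3,\infty)$, with $\bar R'$ bounded, such that

$$G(t-2)\le\bar G(t)\le G(t-1),\qquad R(t-1)\le\bar R(t)\le R(t-2).$$

Let $c=G(0)/8$. For $u\in\mathbb R$, define

$$F(u)=3+c\sqrt{1+u^2},\qquad\Gamma=\tfrac12\bar G\circ F,\qquad r=\bar R\circ F,\qquad q=F'\Gamma/c.$$

Then $|q|\le\Gamma$. The ratio $r/\Gamma\le2/\Lambda(c|u|)$ is integrable on $\mathbb R$, so

$$\alpha(u)=1+c\int_u^\infty\frac{r(s)}{\Gamma(s)}\,ds$$

is bounded and exceeds $1$.

Choose a smooth function $\eta>0$ with $|q|\eta\le1$, $|q'|\eta\le c$ and $|\eta'|\le1/4$. This is possible because every positive continuous function on $\mathbb R$ has a smooth positive minorant with slope at most $1/4$. Set

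$$
\begin{aligned}
f(u,v)&=F(u)+c\big(\sqrt{1+v^2}-1\big)-q(u)\eta(u)\tanh\big(v/\eta(u)\big),\\
A(u,v)&=\alpha(u)+r(u)\tanh v+R(0)(v-\tanh v).
\end{aligned}
$$

*The hypotheses hold.* The function $f$ is level-coercive, and $f\ge F-1$. Using $|\tanh s-s\operatorname{sech}^2s|\le1$, we obtain $|\partial_uf|\le2c+\Gamma/4$ and $|\partial_vf|\le c+\Gamma$. Hence

$$\|\nabla f\|\le3c+\tfrac54\Gamma\le G(F-1)\le G(f).$$

The gradient of $A$ is bounded, and

$$\partial_vA=r\operatorname{sech}^2v+R(0)\tanh^2v\ge r\ge R(f).$$

The problem is feasible because $A\to\pm\infty$ as $v\to\pm\infty$.

*The run.* On the axis $v=0$,

$$\nabla f=\frac{F'}c\,(c,-\Gamma),\qquad\nabla A=-\frac r\Gamma\,(c,-\Gamma).$$

So $\nabla L_k$ vanishes at each point of the axis where $\partial_uL_k$ does. Let $x^{k+1}$ minimize the coercive restriction of $L_k$ to the axis. This run is monotone and exactly stationary, and $A(x^k)>1$ for all $k$.

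The multipliers are nondecreasing, and stationarity at $x^{k+1}$ gives

$$\frac{F'\Gamma}{cr}=y^k+\beta_kA(x^{k+1})^\nu\to\infty.$$

The left side is a continuous function of $u$, so $\|x^k\|\to\infty$. ∎

#### Proof of Theorem 2

Let $f$ be the objective in (2), and put

$$z_k=y^k+\beta_k,\qquad\ell_k=L_k-y^k-\beta_k\phi(1),\qquad U=\{u>0,\ uv>3/4\}.$$

If $y^k\ge0$, then

$$\ell_k\ge f+z_kv\quad(v\ge0),\qquad\ell_k\le f+2z_kv\quad(0\le v\le1).\tag{3}$$

We prove by induction that

$$y^k\ge0,\qquad x^k\in U,\qquad\ell_k(x^k)\le9\omega^{1/3}z_k^{2/3}.\tag{4}$$

At the point $(\beta_1^{1/3},\beta_1^{-1/3})$, inequality (3) gives $\ell_1\le4\beta_1^{2/3}$. So (4) holds for $k=1$ on a neighborhood of that point.

*The solver cannot leave $U$.* Assume (4), and write $z=z_k\ge8$. On $\partial U=\{u>0,\ uv=3/4\}$, the AM–GM inequality gives

$$\ell_k\ge\frac{Ku^2}{16}+\frac{3z}{8u}+\frac{3z}{8u}\ge3\Big(\frac{9Kz^2}{1024}\Big)^{1/3}>9\omega^{1/3}z^{2/3}.$$

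The component of $\{L_k\le L_k(x^k)\}$ that contains $x^k$ therefore misses $\partial U$. Hence $x^{k+1}=(u,v)\in U$.

*Stationarity locates the next iterate.* With $s=uv$ and $D=2K(1-s)$,

$$\partial_uL_k=u\big(2-D(2s-1)\big),\qquad\partial_vL_k=2v-Du^3+y^k+\beta_k(1+v)^\nu.$$

Both derivatives are at most $1$ in absolute value. The second gives $Du^3\ge z-1\ge7$, so $3/4<s<1$. The first then gives $D\le4+2/u$. Consequently $4u^3+2u^2\ge7$, which forces $u>1$ and $0<v<1/u<1$.

Using the two derivatives again, we find $1\le D\le6$ and $z-1\le Du^3\le2z+3$. It follows that

$$\frac z8\le u^3\le3z,\qquad v\le2z^{-1/3},\qquad f\le1+\Big(1+\frac9K\Big)u^2\le3z^{2/3}.$$

*The induction closes.* Since $0\le y^{k+1}-y^k\le2\beta_k$, we have $z\le z_{k+1}\le3\omega z$. By (3),

$$\ell_{k+1}(x^{k+1})\le3z^{2/3}+4z_{k+1}z^{-1/3}\le\big(3+4(3\omega)^{1/3}\big)z_{k+1}^{2/3}\le9\omega^{1/3}z_{k+1}^{2/3}.$$

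This proves (4) for all $k$. The two claims follow from $v>0$ and $u^3\ge z_k/8$. ∎

#### Proof of Theorem 3

(i) Let $p=1+1/\nu$. The Hölder descent inequality and $f\ge0$ give $\|\nabla f\|^{1+1/\nu_f}\le Cf$. For $k\ge2$, stationarity reads

$$\|\nabla f(x^k)+J_A^\top(x^k)y^k\|\le\lambda/\beta_{k-1}.$$

Since $p\le1+1/\nu_f$, we obtain $\|y^k\|^p\le C'(1+f(x^k))$.

Let $Y_k=\|y^k\|+\|y^{k-1}\|$. The dual update gives $\|A(x^k)\|^\nu\le Y_k/\beta_{k-1}$. Young's inequality gives $L_k\ge f-\beta_k^{-1/\nu}\|y^k\|^p$. Monotonicity therefore implies

$$f(x^{k+1})\le f(x^k)+(2+\omega)\beta_{k-1}^{-1/\nu}Y_k^p.$$

Hence $E_k=1+\max_{j\le k}f(x^j)$ satisfies $E_{k+1}\le(1+C''\beta_{k-1}^{-1/\nu})E_k$ for $k\ge3$. The product of these factors converges, so $f(x^k)$, $x^k$ and $y^k$ are bounded.

(ii) Let $\tau=\omega^{1/(\nu_f-\nu)}\in(1,2]$ and $c=\tau^\nu/(1+\tau^{\nu_f})$. The sequences

$$x^k=(-\tau)^{k-1},\qquad y^k=c\beta_1(-\tau^{\nu_f})^{k-1}$$

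satisfy $y^{k+1}=y^k+\beta_k\nabla\phi(x^{k+1})$. Moreover,

$$b:=c(1+\tau)-\frac{\tau^{1+\nu}-1}{1+\nu}>\tau^\nu-\tau^\nu(\tau-1)\ge0.$$

Choose a smooth positive function $P$ of period $\log\tau$ with

$$P(0)(\tau^{1+\nu_f}-1)<\beta_1b,\qquad(1+\nu_f)P(0)+P'(0)=-c\beta_1,$$

and with $P''(0)$ large. The exponential of a suitable trigonometric polynomial has these properties.

Set $f(x)=|x|^{1+\nu_f}P(\log|x|)$ and $f(0)=0$. This function is nonnegative and level-coercive. The bounds $|f'(x)|\le C|x|^{\nu_f}$ and $|f''(x)|\le C|x|^{\nu_f-1}$ show that $f'$ is globally $\nu_f$-Hölder.

By construction $f'(x^{k+1})=-y^{k+1}$, so $L_k'(x^{k+1})=0$. For large $P''(0)$, we have $f''>0$ at every iterate, so these points are strict local minimizers. Finally,

$$L_k(x^k)-L_k(x^{k+1})=\tau^{(k-1)(1+\nu_f)}\big(\beta_1b-P(0)(\tau^{1+\nu_f}-1)\big)>0.$$

The run is thus monotone, and $|A(x^k)|=\tau^{k-1}\to\infty$. ∎

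### A.2 Proofs of Section 3

Both lower bounds use the following construction. For $\eta\in(0,1/2]$, define $F$ by $F(0)=t_0$ and

$$F'(u)=\begin{cases}(1-\eta)G(F(u)),&u\ge0,\\ \max\{F'(0)+L_fu,\,-F'(0)\},&u<0.\end{cases}$$

The solution exists globally because $G(t)^2\le2L_ft$ for $t\ge t_0$. Let

$$B(u)=\int_0^uR\big(F(\max\{s,0\})\big)\,ds.$$

Then $B$ is increasing, and

$$B(u)=\frac{\Phi(F(u))}{1-\eta}\qquad(u\ge0).\tag{5}$$

**Lemma 2.** Let $0<\eta'\le\min\{\eta G(t_0),L_f\}$. Let $h:\mathbb R^{n-1}\to\mathbb R$ have an $L_A$-Lipschitz gradient and satisfy $h(0)=a$. Then the problem with

$$f(u,w)=F(u)+\eta'\big(\sqrt{1+\|w\|^2}-1\big),\qquad A(u,w)=h(w)-B(u)$$

belongs to $\mathcal P$.

*Proof.* By Assumption 2, $\min F=t_0-F'(0)^2/(2L_f)\ge0$. The same assumption shows that $F'$ is $L_f$-Lipschitz and $B'$ is $L_A$-Lipschitz. Both $f$ and $A$ separate in $u$ and $w$, so they have the required smoothness constants.

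The function $F$ grows at least linearly in both directions, so $f$ is level-coercive. Since the profile is constant on $[0,t_0]$ and $f\ge F$,

$$\|\nabla f\|\le(1-\eta)G(f)+\eta'\le G(f),\qquad\|\nabla A\|\ge B'\ge R(f).$$

Finally, $f(0)=t_0$ and $A(0)=a$. ∎

#### Proof of Theorem 4

*Lower bound.* We use the first-order case of Carmon et al. (2020, Theorem 2). It gives a universal $c_0>0$ with the following property. For all $L,\Delta,\epsilon>0$ and every randomized algorithm, there is a function $h$, in sufficiently high dimension, with an $L$-Lipschitz gradient and $h(0)-\inf h\le\Delta$, on which the algorithm needs at least $c_0L\Delta\epsilon^{-2}$ queries to reach $\|\nabla h\|\le\epsilon$ with probability $1/2$. At the cost of one query, we may normalize $h(0)=a$.

Take $L=L_A$ and $\Delta=(a-\Phi(T'))/2$. Choose $\eta$ so that $\Phi(T')/(1-\eta)<a-\Delta$, and apply Lemma 2 with $\eta'\le\varepsilon$. One query to $h$ answers one query to the constrained problem.

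Let $(u,w)$ be $(\varepsilon,\varepsilon)$-stationary with multiplier $y$, where $\varepsilon$ is small. Then $B(u)\ge a-\Delta-\varepsilon$, so (5) gives $u>0$ and $F(u)\ge T'$. Stationarity in $u$ yields

$$y\ge\frac{(1-\eta)G(F(u))-\varepsilon}{R(F(u))}\ge\frac{\Lambda(T')}4.$$

Stationarity in $w$ gives $y\|\nabla h(w)\|\le2\varepsilon$. Hence $\|\nabla h(w)\|\le8\varepsilon/\Lambda(T')$, and

$$N(\varepsilon)+1\ge\frac{c_0L_A\Delta\Lambda(T')^2}{64\,\varepsilon^2}.$$

This proves the lower bound, since $2\Delta=\int_{T'}^Tdt/\Lambda$.

*Upper bound.* Fix $\mu>1$ with $\mu a<I$, and put

$$\bar T=\Phi^{-1}(\mu a),\qquad\ell=L_f+\mu L_A\Lambda(\bar T),\qquad\delta=\frac{\varepsilon^2}{2\ell}.$$

Start at $x_0=0$. Given $x_j$, set $a_j=\|A(x_j)\|$, $\tau_j=f(x_j)+j\delta$ and $p_j=\mu\Lambda(\tau_j)$. Let $x_{j+1}=x_j+d_j$, where $d_j$ minimizes

$$m_j(d)=\langle\nabla f(x_j),d\rangle+p_j\big(\|A(x_j)+J_A(x_j)d\|-a_j\big)+\tfrac\ell2\|d\|^2.$$

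Each iteration uses one query. For small $\varepsilon$, we show by induction that

$$\Phi(\tau_j)+\mu a_j\le\mu a\tag{6}$$

as long as no earlier iterate is $(\varepsilon,\varepsilon)$-stationary. The case $j=0$ is immediate.

If (6) holds, then $\tau_j\le\bar T$ and $\ell\ge L_f+p_jL_A$. Smoothness gives

$$f(x_{j+1})+p_ja_{j+1}\le f(x_j)+p_ja_j+m_j(d_j).\tag{7}$$

Suppose $x_j$ is not $(\varepsilon,\varepsilon)$-stationary. We claim that $m_j(d_j)\le-\delta$.

*Case $a_j\le\varepsilon$.* Optimality of $d_j$ gives $\nabla f(x_j)+J_A^\top(x_j)y=-\ell d_j$ for some $y$. Thus $\ell\|d_j\|>\varepsilon$. By strong convexity, $m_j(d_j)\le-\ell\|d_j\|^2/2\le-\delta$.

*Case $a_j>\varepsilon$.* Let $r=\varepsilon/R(t_0)$ and $\rho=\frac{1+\mu}{2\mu}R(\tau_j)$. On the ball $x_j+r\mathbb B$,

$$f\le\tau_j+G(\bar T)r+L_fr^2/2.$$

By uniform continuity of $R$ on $[0,\bar T+1]$, we have $R(f)>\rho$ on this ball once $\varepsilon$ is small.

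Let $x'$ minimize $\|A(\cdot)\|+\rho\|\cdot-x_j\|$ over the ball. Wherever $A\ne0$, the gradient of $\|A\|$ has norm greater than $\rho$. So either $A(x')=0$ or $x'$ lies on the boundary. Since $\rho r\le\varepsilon$, both cases give $\|A(x')\|\le a_j-\rho r$. Therefore

$$m_j(d_j)\le m_j(x'-x_j)\le\big(G(\tau_j)-p_j\rho\big)r+\ell r^2\le-\tfrac{\mu-1}2G(t_0)r+\ell r^2.$$

For small $\varepsilon$, this is at most $-\delta$. The required smallness depends only on $\mu$ and the parameters of $\mathcal P$. This proves the claim.

By the claim and (7), $\tau_{j+1}-\tau_j\le\mu\Lambda(\tau_j)(a_j-a_{j+1})$. Concavity of $\Phi$ then gives (6) for $j+1$.

Since (6) implies $j\delta\le\tau_j\le\bar T$, an $(\varepsilon,\varepsilon)$-stationary point appears within $1+2\ell\bar T/\varepsilon^2$ queries. Let $\varepsilon\to0$ and then $\mu\downarrow1$. ∎

#### Proof of Theorem 5

Choose $\eta$ with $I/(1-\eta)<(a+I)/2$, and fix $\eta'$ as in Lemma 2. By (5),

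$$a-B(u)>\frac{a-I}2\qquad\text{for all }u.\tag{8}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. For a unit vector $\theta\in\mathbb R^{n-1}$, define

$$\xi_\theta(w)=\langle\theta,w\rangle-\tfrac12\sqrt{1+\|w\|^2},\qquad h_\theta(w)=a-a\,\zeta\big(\xi_\theta(w/\rho)\big).$$

We have $\|\nabla\xi_\theta\|\le3/2$ and $\|\nabla^2\xi_\theta\|\le1/2$. So $\|\nabla^2h_\theta\|\le C_0a/\rho^2$ for a universal $C_0$. Take $\rho=\sqrt{C_0a/L_A}$. Lemma 2 then gives a problem $(f,A_\theta)\in\mathcal P$ for each $\theta$.

(i) The gradient of $A_\theta$ is bounded, and $\partial_uA_\theta<0$. The point $(0,2\rho\theta)$ is feasible, because $\xi_\theta(2\theta)=2-\sqrt5/2>1/2$.

(ii) Let $\mathcal C_\theta=\{w:\langle\theta,w\rangle>\|w\|/2\}$. If $w\notin\mathcal C_\theta$, then $\xi_\theta(w/\rho)<0$. Thus $A_\theta$ agrees with $A_0(u,w):=a-B(u)$ on a neighborhood of $(u,w)$.

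Fix the algorithm's random seed and run it on $(f,A_0)$. Its first $N$ queries do not depend on $\theta$. Draw $\theta$ uniformly from the unit sphere. In $\mathbb R^d$, the spherical cap $\{\theta:\theta_1\ge s\}$ has normalized measure at most $e^{-ds^2/2}$ for $0\le s<1$ (Ball, 1997, Lemma 2.2). So, with probability at least $1-Ne^{-(n-1)/8}$, none of these queries has $w\in\mathcal C_\theta$.

On that event, the run on $(f,A_\theta)$ makes the same queries, by induction. By (8), all of them have $A_\theta>(a-I)/2$. Averaging over the seed shows that some $\theta$ satisfies the stated probability bound.

(iii) On the axis $w=0$, both $\nabla_wf$ and $\nabla_wA_\theta$ vanish. Hence $\nabla L_k$ points along the axis, for every multiplier and every penalty. All inner and outer iterates therefore remain on the axis, where (8) gives $A_\theta>(a-I)/2$. ∎
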